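\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}

\title{Minimax recontact experiments for self-selected samples\\
with latent logistic propensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bias of a self-selected sample can be corrected by inviting its respondents to a second survey. The two-phase method of Chen and Kim (2014) does so by replacing the latent trait that drives participation with an observed surrogate. In this paper, we determine the best accuracy of such experiments when no surrogate is assumed. Each unit has a persistent response propensity, bounded below by a known constant and arbitrarily related to a bounded study variable. At each later invitation, the surveyor can shift the logit of the propensity by any chosen amount. For $n$ independent units and a fixed maximum number of invitations per respondent, the minimax mean squared error for the population mean, over all adaptive designs, has order $(\log n)^2/n$, $(\log\log n)^2/n$ or $1/n$, according as a respondent can be seen to refuse once, twice or three times. Thus, no fixed number of nested phases improves on the order for two phases. For one and for two invitations, we find the exact local asymptotic minimax constants and explicit designs that attain them. When the response rate is bounded away from one, we also find the optimal orders for one invitation with a fixed number of prespecified intercepts, and with an unknown but regular incentive effect that can make refusals arbitrarily rare.
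\end{abstract}

\section{Introduction}\label{sec1}

People who care about the topic of a survey are more likely to answer it. Their interest is not recorded on the sampling frame, and so weighting by demographic variables does not remove the resulting bias. Further data are needed. In a volunteer panel, and in many telephone surveys, further data can be collected only from people who have already responded.

Repeated contacts have long been used to adjust for nonresponse. \citet{HH} interviewed a subsample of the nonrespondents. \citet{PS} weighted each respondent by a reported frequency of being at home. \citet{Alho} and \citet{KI} fitted logistic models to callbacks of nonrespondents, and \citet{Miao} gave a semiparametric theory for that design. \citet{GI} estimated a mixing distribution of response probabilities from the numbers of attempts. \citet{Harris} used accumulated requests as instruments.

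\citet{CK} proposed to recontact the respondents instead. In their model, participation is logistic in a latent level of interest, with common slopes and different intercepts in the two phases. They obtained root-$n$ estimators by using the study variable as a surrogate for that interest, and related the method to the normal measurement error approach of \citet{MLS}. Their simulations suggested some robustness to persistent individual differences in propensity, and they left the extension to more phases for future study.

In this paper, we keep their latent logistic model, remove every assumption that links the latent variable to the study variable, and treat the later intercepts as design variables. We assume that the study variable lies in $[-1,1]$ and that the odds of nonresponse are at most a known number $M$. With one further invitation per respondent, and with two, the minimax mean squared errors for the population mean are asymptotic to
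\begin{equation}\label{headline}
\frac{M^2}{1+M}\,\frac{(\log n)^2}{\pi^2 n}
\qquad\text{and}\qquad
\frac{M^2}{1+M}\,\frac{4(\log\log n)^2}{n},
\end{equation}
respectively. Three invitations give order $1/n$. These gains require inviting again a panel member who has refused. If the phases are nested, the order remains $(\log n)^2/n$ for every fixed number of phases. The lower bounds cover all sequential and outcome-dependent choices of the intercepts.

Our response model is that of \citet{Rasch}, and the identity from which we start is a form of the symmetry behind its conditional likelihood [\citet{Andersen}]. The closest results on population averages in this model are those of \citet{DDL}, who showed that average effects are generally only partially identified in short panels with given covariates. We obtain point identification through invitations that are rarely refused. This is a form of identification at infinity, which is known to give slower than root-$n$ rates [\citet{Chamberlain}; \citet{KT}]. For a fixed experiment, \citet{DL} and \citet{PW} expressed the minimax risk of a linear functional, up to constants, by a modulus of continuity, and the latter authors evaluated such moduli by complex analysis. Our proofs follow the same duality between weights and perturbations. The additional steps are the optimization over adaptive experiments and the construction of weights and perturbations whose constants agree.

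The question is motivated by the 2012 Iowa Caucus Survey analyzed by \citet{CK}, in which the response rate rose from 15.8\% in the first phase to 74.9\% in the second. An illustration based on these rates is given in Section~\ref{sec5}.

\section{Basic setup}\label{sec2}

Consider $n$ independent and identically distributed units. For unit $i$, let $x_i$ be an auxiliary variable with values in a fixed finite set, let $y_i\in[-1,1]$ be the study variable, and let $\delta_i$ indicate response in the first phase. We observe $(x_i,\delta_i,\delta_iy_i)$ and wish to estimate $\theta=E(y)$. Equation (2.1) and Remark 3.2 of \citet{CK} specify the first- and second-phase response probabilities as
\begin{equation}\label{latent}
\logit p_i=\beta_0+\beta_1'x_i+\beta_2z_i,
\qquad
\logit p_i^*=\beta_0^*+\beta_1'x_i+\beta_2z_i,
\end{equation}
where $z_i$ is unobserved. When the law of $z_i$ given $(x_i,y_i)$ is unrestricted, so is that of $p_i$.

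We assume that $p_i\ge 1/(1+M)$ for a known $M>0$. Put $u_i=(1-p_i)/(Mp_i)\in[0,1]$ and $\tau=M\exp(\beta_0-\beta_0^*)$. Then (\ref{latent}) becomes
\begin{equation}\label{model}
p_i=\frac{1}{1+Mu_i},
\qquad
1-p_i^*=\rho(\tau,u_i)\equiv\frac{\tau u_i}{1+\tau u_i}.
\end{equation}
We call $\tau\in(0,\infty)$ the \emph{level} of the invitation. A low level corresponds to a short interview or a large incentive. Let $\cP$ be the set of all laws $P$ of $(x,y,u)$ on the stated ranges.

Given the values $(x_i,y_i,u_i)$ of all units and the past of the survey, an invitation of level $\tau$ is refused by unit $i$ with probability $\rho(\tau,u_i)$. First-phase nonrespondents are never contacted again. For integers $1\le R\le K$, let $\cD(K,R)$ be the class of designs in which each first-phase respondent receives at most $K$ further invitations, and none after the $R$th refusal. The next unit and the next level may depend on all data collected so far and on random numbers. The data consist of the first-phase observations and the levels and outcomes of the invitations. Levels are treated as known until Section~\ref{sec4}.

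The two-phase experiment belongs to $\cD(1,1)$, and its extension to $K+1$ nested phases belongs to $\cD(K,1)$. For $\mathcal Q\subset\cP$, define
\[
\cR_n(K,R;\mathcal Q)=\inf_{\cD(K,R)}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal Q}E_P(\hat\theta-\theta)^2 .
\]

We now discuss estimation. From (\ref{model}),
\begin{equation}\label{identity}
p\,\rho(\tau,u)=\frac{\tau}{M}\,\frac{1-p}{1+\tau u}.
\end{equation}
Thus, when $\tau$ is small, the respondents who refuse the second survey are nearly a random sample of the first-phase \emph{nonrespondents}. There are few of them, however, and it pays to combine several levels. Since $1/p_i=1+Mu_i$, we seek a statistic $Z_i$ that is almost unbiased for $u_i$. Let
\[
L=(\log n+4\log\log n)/\pi,\qquad \ell=2\log L,
\]
with $n$ large enough that $\ell>2$. Each of the following designs is applied independently to every respondent, and $Z=0$ unless another value is specified.

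\medskip
\noindent\textit{Design 1.} Draw $k\in\{0,1,\ldots\}$ with probability $q_k=8/\{\pi^2(2k+1)^2\}$, and put $\xi_k=(2k+1)\pi/(2L)$. Invite once at level $\sinh^2\xi_k$. If the unit refuses, set $Z=(-1)^kL/\sinh\xi_k$.

\medskip
\noindent\textit{Design 2.} Choose one of three plans, with probabilities $1-2/\ell$, $1/\ell$ and $1/\ell$.
\begin{itemize}
\item[(i)] Draw $\tau$ from the density $1/(\ell\tau)$ on $[L^{-2},1]$. Invite at level $\tau$, and repeat once after a refusal. After two refusals, set $Z=\ell/\{(1-2/\ell)\tau\}$.
\item[(ii)] Invite at level $L^{-2}$. After a refusal, apply Design 1 and multiply its $Z$ by $\ell$.
\item[(iii)] Invite at level $1$. After a refusal, set $Z=\ell$.
\end{itemize}

\noindent\textit{Design 3.} Draw $U$ uniformly on $(0,1)$. Invite at level $U^2/(1-U^2)$ until the unit accepts or has refused three times. After three refusals, set $Z=4/U^3$.

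\medskip
Design $R$ belongs to $\cD(R,R)$. Each design stops at the first acceptance, so nobody is interviewed more than twice in all. In each case we use the propensity-score-adjusted regression estimator
\begin{equation}\label{est}
\hat\theta_R=\frac1n\sum_{i=1}^n\bigl[\hat c(x_i)+\delta_i(1+MZ_i)\{y_i-\hat c(x_i)\}\bigr],
\qquad
\hat c(x)=\frac{\sum_{i:x_i=x}\delta_iZ_i^2y_i}{\sum_{i:x_i=x}\delta_iZ_i^2},
\end{equation}
where $0/0=0$. Throughout, $C$ and $c$ denote positive constants that do not depend on $n$ or $P$, and $\|\sigma\|$ is the total variation norm of a signed measure $\sigma$.

\section{Main results}\label{sec3}

In this section we derive the risk of (\ref{est}) and then show that it cannot be improved. For $R=1,2$, define
\begin{equation}\label{V}
V_R(P)=\min_{c(\cdot)}E\biggl[p\Bigl(\frac{1-p}{p}\Bigr)^{R}\{y-c(x)\}^2\biggr],
\qquad
r_{1n}=\frac{M(\log n)^2}{\pi^2n},
\qquad
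r_{2n}=\frac{4(\log\log n)^2}{n}.
\end{equation}
The minimum may be restricted to $|c|\le1$, so $V_R$ is Lipschitz in total variation. The following lemma is proved in Supplement~\ref{suppA}.

\begin{lemma}\label{lem:moments}
Uniformly in $u\in[0,1]$, Designs 1 and 2 satisfy
\[
E(Z\mid u)=u+O(n^{-1/2}),\qquad E(Z^2\mid u)=a_n^2u^R+O(a_n),\qquad |Z|=O(L^3),
\]
where $a_n=L$ for $R=1$ and $a_n=\ell$ for $R=2$. Design 3 satisfies $E(Z\mid u)=u$ and $E(Z^2\mid u)\le16$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Under the model of Section~\ref{sec2},
\[
\sup_{P\in\cP}\bigl|r_{Rn}^{-1}E_P(\hat\theta_R-\theta)^2-V_R(P)\bigr|\to0\quad(R=1,2),
\qquad
\sup_{P\in\cP}E_P(\hat\theta_3-\theta)^2\le C/n .
\]
\end{theorem}

\begin{proof}
Let $I_x$ indicate stratum $x$, and put
\[
T_x=n^{-1}\sum_{i:x_i=x}\{1-\delta_i(1+MZ_i)\}.
\]
Then $\hat\theta_R=n^{-1}\sum_i\delta_i(1+MZ_i)y_i+\sum_x\hat c(x)T_x$. For $R=3$, the first term has mean $\theta$, each $T_x$ has mean zero, and all have variance $O(1/n)$. The claim follows because $|\hat c|\le1$.

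For $R=1,2$, write $b_x=E(\delta Z^2I_x)$, $d_x=E(\delta Z^2yI_x)$ and $c_n(x)=d_x/b_x$. Let $\tilde\theta$ be (\ref{est}) with $c_n$ in place of $\hat c$. By Lemma~\ref{lem:moments}, its bias is $O(n^{-1/2})$. Since $c_n$ minimizes $E[\delta Z^2\{y-c(x)\}^2]$,
\[
n\var(\tilde\theta)=M^2\min_{|c|\le1}E[\delta Z^2\{y-c(x)\}^2]+O(a_n)
=M^{2-R}a_n^2V_R(P)+O(a_n).
\]
Also, $M^{2-R}a_n^2/n\sim r_{Rn}$. It remains to show that
$\hat\theta_R-\tilde\theta=\sum_x\{\hat c(x)-c_n(x)\}T_x$ has second moment $O(1/n)$.

The summands of $T_x$ have mean $O(n^{-1/2})$, variance at most $C(1+b_x)$ and size $O(L^3)$. Hence $\|T_x\|_4^2\le C(1+b_x)/n$, where $\|\cdot\|_4$ is the $L^4$ norm. If $\hat b_x,\hat d_x$ are the sample versions of $b_x,d_x$, then
\[
b_x|\hat c(x)-c_n(x)|\le|\hat b_x-b_x|+|\hat d_x-d_x|,
\]
and the right side has $L^4$ norm $O(L^6n^{-1/2})$. As $|\hat c-c_n|\le2$, it follows that $(1+b_x)\|\hat c(x)-c_n(x)\|_4^2\le C$. The Cauchy--Schwarz inequality completes the proof.
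\end{proof}

We now turn to lower bounds. Let $\cN(P_0,\varepsilon)$ consist of the laws $P\in\cP$ that have the same marginal distribution of $x$ as $P_0$ and satisfy $\|P-P_0\|\le\varepsilon$.

\begin{theorem}\label{thm:lower}
Under the model of Section~\ref{sec2}, let $R\in\{1,2\}$, $P_0\in\cP$ and $\varepsilon>0$. Then
\begin{equation}\label{sharp}
\liminf_{n\to\infty}r_{Rn}^{-1}\,\cR_n\{R,R;\cN(P_0,\varepsilon)\}\ge V_R(P_0).
\end{equation}
For every fixed $K\ge R$ there is $c_K>0$, depending only on $K$, such that
\begin{equation}\label{order}
\liminf_{n\to\infty}r_{Rn}^{-1}\,\cR_n\{K,R;\cN(P_0,\varepsilon)\}\ge c_KV_R(P_0).
\end{equation}
\end{theorem}

The proof is in Supplement~\ref{suppB}. For one invitation, it perturbs the law of $u$ so that the refusal probability at level $\sinh^2\xi$ changes by a multiple of $\sinh\xi\,\sin(L\xi)/\cosh^2\xi$, with $L\sim(\log n)/\pi$. The information about this perturbation is bounded at every level, whereas its effect on $\theta$ is proportional to $L$.

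Letting $\varepsilon\to0$ after $n\to\infty$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $V_R(P_0)$ is the local asymptotic minimax constant in $\cD(R,R)$. The same procedure attains it at every $P_0$. They also give the global risks.

\begin{corollary}\label{cor}
The risks $\cR_n(1,1;\cP)$ and $\cR_n(2,2;\cP)$ are asymptotic to the two expressions in (\ref{headline}). For fixed $K\ge R$,
\[
\cR_n(K,R;\cP)\asymp
\begin{cases}
(\log n)^2/n,&R=1,\\
(\log\log n)^2/n,&R=2,\\
1/n,&R\ge3.
\end{cases}
\]
\end{corollary}

\begin{proof}
Taking $c=0$ in (\ref{V}) gives $V_R\le M^R/(1+M)$. Equality holds when $u=1$ and $y=\pm1$ with equal probabilities, independently of $x$. For $R=1,2$, apply the two theorems and the inclusion $\cD(R,R)\subset\cD(K,R)$. For $R\ge3$, Design 3 is available, and order $1/n$ cannot be improved even with complete data.
\end{proof}

\begin{remark}
The bounds hold near every $P_0$, including populations in which selection is ignorable. They are unaffected by knowledge of the population distribution of $x$, which is constant on $\cN(P_0,\varepsilon)$. They also remain valid if later answers are recorded, provided that the model allows those answers to repeat $y_i$. The root-$n$ rate of \citet{CK} therefore depends on their surrogate assumption. It cannot be recovered from (\ref{latent}) by calibration on $x$ or by a fixed number of additional nested phases.
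\end{remark}

\begin{remark}\label{rem:HH}
We have $V_1=E\{(1-\delta)\var(y\mid x,\delta=0)\}$. A Hansen--Hurwitz follow-up that obtains answers from a small random fraction $f$ of the nonrespondents has leading variance $V_1/(nf)$ after poststratification. To first order, the best single recontact of all respondents is thus equivalent to such a follow-up with $f=\pi^2/\{M(\log n)^2\}$.
\end{remark}

\section{Use of observed refusal rates}\label{sec4}

In this section we return to one invitation per respondent and consider two practical restrictions. Only a few kinds of invitation may be available, or their levels may be unknown. We do not use $x$. Fix $u_0\in(0,1)$ and let
\[
\cP_0=\{P\in\cP:\bar u\ge u_0\},\qquad \bar u=E(u\mid\delta=1).
\]
Since $\pr(\delta=1)=1/(1+M\bar u)$, this restriction bounds the response rate away from one.

By (\ref{identity}), the mean of $y$ among the refusers tends to $\theta_0=E(y\mid\delta=0)$ as the refusal rate tends to zero. From $m$ respondents, form $J$ disjoint random groups of sizes $\lfloor mj^{-3/2}/3\rfloor$, $j=1,\ldots,J$, and give each group one kind of invitation. Let $\hat s_j$ be the refusal rate in group $j$, and let $\bar y_j$ be the mean of the first-phase answers of its refusers. Polynomial extrapolation to refusal rate zero gives
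\begin{equation}\label{extrap}
\hat\theta_0=\sum_{j=1}^J\bar y_j\prod_{k\ne j}\frac{\hat s_k}{\hat s_k-\hat s_j},
\qquad
\hat\theta_{\mathrm{ext}}=\frac1n\sum_{i=1}^n\{\delta_iy_i+(1-\delta_i)\hat\theta_0\}.
\end{equation}
We truncate $\hat\theta_0$ to $[-1,1]$ and set it to zero if it is undefined. The levels do not appear in (\ref{extrap}). Extrapolation across response waves is an old device [\citet{AO}]. Here it is applied to refusers, and (\ref{identity}) identifies the limit.

\begin{theorem}\label{thm:J}
Fix $J\ge1$. Consider the designs in $\cD(1,1)$ whose levels belong to a list of $J$ values, chosen before the survey and possibly depending on $n$. The minimax mean squared error over $\cP_0$, optimized over the list, the design and the estimator, has order $n^{-2J/(2J+1)}$. This order is attained by (\ref{extrap}) with
\[
\tau_j=n^{-1/(2J+1)}(2j-1)^2/(2J)^2 .
\]
For a list that does not depend on $n$, the minimax risk is bounded away from zero.
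\end{theorem}

The case $J=1$ is the original two-phase experiment, with one second-phase intercept. Its best root mean squared error has order $n^{-1/3}$. It is attained by making the refusal rate of order $n^{-1/3}$ and imputing the mean of the refusers for every nonrespondent.

Suppose next that the surveyor controls a setting $d\in(0,1]$, such as the length of the interview, but does not know its level $\tau(d)$.

\begin{theorem}\label{thm:unknown}
Assume that the unknown function $\tau:(0,1]\to(0,\infty)$ has Lipschitz constant at most $C_0$ and satisfies $\tau(0+)=0$ and $\tau(1)\ge1/4$. There is a procedure that invites each respondent at most once, does not use $\tau(\cdot)$, and has mean squared error at most $C(\log n)^2/n$, uniformly over these functions and over $\cP_0$. This order cannot be improved.
\end{theorem}

The procedure uses half of the respondents to find suitable settings and applies (\ref{extrap}), with $J=\lceil\log n\rceil$, to the other half. Both theorems are proved in Supplement~\ref{suppC}.

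\section{Numerical illustration}\label{sec5}

We give a population calculation with response rates close to those of the Iowa survey. Let the first-phase response rate be $0.158$. Suppose that one third of the respondents support a candidate ($y=1$), the others have $y=0$, and nobody changes their answer. In population I, every respondent refuses the second survey with probability $1/4$. In population II, this is true of the nonsupporters, while the supporters are divided equally between refusal probabilities $0.05$ and $0.45$. Both populations satisfy (\ref{model}) with $M=12$, for suitable second-phase levels.

The two populations give the same distribution of response indicators and answers. In both, the limiting slope in the method of \citet{CK} is zero, and the limiting estimate is $1/3$. This is correct in population I. In population II, the mean odds of refusal are $91/209$ for supporters and $1/3$ for nonsupporters. Hence $\theta_0=273/691=0.395$ and $\theta=0.385$.

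Now add an invitation that divides the odds of refusal by nine. In population II, its refusal rate is $0.039$, and the mean among its refusers is $0.384$. Extrapolating from the two invitations as in (\ref{extrap}) gives $0.394$, close to $\theta_0$.

The cost is variance. The Iowa survey had $7974$ eligible units and $1256$ respondents, a response rate that requires $M$ to be at least about $5.35$. The fraction in Remark~\ref{rem:HH} is then at most $0.023$, or about $150$ of the $6718$ nonrespondents. This figure uses only the first-order asymptotic formula.

\section{Concluding remarks}\label{sec6}

Under a persistent logistic propensity that is bounded below, recontacting the respondents can remove selection bias without a surrogate or a measurement model, provided that the later intercepts can be varied. With a bounded number of invitations, the order of the attainable error is determined by the number of refusals that can be observed from one person.

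The main assumption is that an invitation multiplies everyone's odds of refusal by a common factor. Designs 2 and 3 also require that a refusal does not change a person's propensity. The exact constants assume known and unrestricted levels, and we have treated unknown levels only for one invitation. Since $\log\log n$ grows very slowly, the asymptotic ordering of Designs 2 and 3 need not describe samples of ordinary size. We have not studied finite-sample performance.

\appendix
\section*{Supplementary derivations}

\section{Proof of Lemma~\ref{lem:moments}}\label{suppA}

\textit{Design 1.} The weights come from the interpolation formula of \citet{Boas} for the derivative of a function of exponential type. A randomized formula of this kind was used for derivative estimation by \citet{Theis}. We need its error for
\[
f(\zeta)=\frac{u\sinh\zeta}{1+u\sinh^2\zeta}
=\frac{\sqrt u}{2}\Bigl(\frac1{\chi-\mathrm i}+\frac1{\chi+\mathrm i}\Bigr),
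\qquad \chi=\sqrt u\sinh\zeta .
\]
For $s=|\sin(\operatorname{Im}\zeta)|$, direct calculation gives
\[
|\chi\pm\mathrm i|^2\ge\{\sqrt u\cosh(\operatorname{Re}\zeta)-s\}^2+(1-u)(1-s^2)\ge(1-s)^2 .
\]
Indeed, the middle expression is at least $(1-s^2)^2$ if $\sqrt u\le s$, and at least $(1-s\sqrt u)^2$ otherwise. Hence $f$ is analytic and bounded by $4L^2$ on the strip $|\operatorname{Im}\zeta|\le b=\pi/2-1/L$.

Integrate $f(\zeta)/(\zeta^2\cos L\zeta)$ around the rectangle with sides $\operatorname{Im}\zeta=\pm b$ and $\operatorname{Re}\zeta=\pm m\pi/L$, and let the integer $m$ tend to infinity. We have $|\cos L\zeta|\ge1$ on the vertical sides, whose contributions vanish, and $|\cos L\zeta|\ge\sinh Lb$ on the horizontal sides. The residue at zero is $f'(0)=u$. The residues at $\pm\xi_k$ add to $-q_k(-1)^kLf(\xi_k)$, and the sum of these over $k$ is $-E(Z\mid u)$. Thus,
\[
|E(Z\mid u)-u|\le\frac{4L^2}{b\sinh Lb}\le CL^2e^{-\pi L/2}=O(n^{-1/2}).
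\]
Next,
\[
E(Z^2\mid u)=L^2u\Bigl\{1-\sum_kq_k\,\rho(\sinh^2\xi_k,u)\Bigr\}\le L^2u .
\]
The sum is at most $\sum_kq_k\min(1,\xi_k^2)=O(1/L)$, because $q_k\xi_k^2=2/L^2$. Finally, $|Z|\le L/\xi_0\le L^2$.

\medskip
\textit{Design 2.} Adding the contributions of the three plans,
\[
E(Z\mid u)=\int_{L^{-2}}^1\frac{u^2\,d\tau}{(1+\tau u)^2}
+\rho(L^{-2},u)\{u+O(n^{-1/2})\}+\frac{u}{1+u}=u+O(n^{-1/2}).
\]
The contribution of plan (i) to $E(Z^2\mid u)$ is
\[
\frac{\ell}{1-2/\ell}\int_{L^{-2}}^1\frac{u^2\,d\tau}{\tau(1+\tau u)^2}=\ell^2u^2+O(\ell).
\]
Plan (ii) contributes at most $\ell\rho(L^{-2},u)L^2u\le\ell$, and plan (iii) at most $\ell$. Also, $|Z|=O(\ell L^2)$.

\medskip
\textit{Design 3.} For $u>0$, the substitution $w=U^2$ gives
\[
E(Z\mid u)=2u^3\int_0^1\frac{w\,dw}{\{1-(1-u)w\}^3}=u .
\]
For $u=0$ we have $Z=0$. Given $U$, three refusals have probability at most $U^6$, so $E(Z^2\mid u)\le16$. \qed

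\section{Proof of Theorem~\ref{thm:lower}}\label{suppB}

\subsection{Reduction to one respondent}

A \emph{schedule} is a deterministic rule for one respondent which, after each history of outcomes, either stops or specifies the next level. We consider the schedules allowed by the class of designs under study. Let $g_e(u)$ be the probability of the terminal history $e$. For a probability measure $\mu$ on $[0,1]$ not concentrated at zero, and a finite signed measure $\sigma$ on $[0,1]$ of total mass zero, put
\[
m_j(\mu)=\int u^j\,d\mu,
\qquad
I(\sigma,\mu)=\sup_{\text{schedules}}\sum_e\frac{(\int g_e\,d\sigma)^2}{\int g_e\,d\mu}.
\]

\begin{lemma}\label{lem:VT}
Let $R\in\{1,2\}$. Suppose that $\Lambda=\int u\,d\sigma\ne0$ and that $I(\sigma,\mu)\le B/m_R(\mu)$ for all such $\mu$. There are $C,\eta_0>0$, depending only on $M$, with the following property. For $P_0\in\cP$ and $0<\eta\le\eta_0$, there is $v\ge0$ with $|M^Rv-V_R(P_0)|\le C\eta$ such that every design in the class and every estimator satisfy
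\begin{equation}\label{VT}
\sup_{P\in\cN(P_0,C\eta)}E_P(\hat\theta-\theta)^2
\ge\frac{M^2\Lambda^2v^2}{nBv/(1-\eta)+4\pi^2\|\sigma\|^2/\eta^4}.
\end{equation}
\end{lemma}

\begin{proof}
Disintegrate the measure $(1+Mu)^{-1}P_0$ as $Q_0(dx,dy)\mu^0_{xy}(du)$, where the $\mu^0_{xy}$ are probability measures. Set
\[
\mu_{xy}=(1-\eta)\mu^0_{xy}+\eta|\sigma|/\|\sigma\|.
\]
Multiplying $Q_0$ by a function of $x$ equal to $1+O(\eta)$, we obtain a measure $Q$ such that $P_*=(1+Mu)Q(dx,dy)\mu_{xy}(du)$ has the same $x$-marginal as $P_0$. Then $\|P_*-P_0\|\le C\eta$.

Let $\psi(x,y)=m_R(\mu_{xy})\{y-c(x)\}$, where $c(x)\in[-1,1]$ is chosen so that $\psi$ has $Q$-integral zero on each stratum. Then $|\psi|\le2$ and
\[
v\equiv\int y\psi\,dQ=\int\frac{\psi^2}{m_R(\mu_{xy})}\,dQ=M^{-R}V_R(P_*).
\]
For $|h|\le h_0=\eta^2/(2\|\sigma\|)$, define
\[
P^{(h)}=(1+Mu)\,Q(dx,dy)\,\{\mu_{xy}+h\psi(x,y)\sigma\}(du).
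\]
Since $|h\psi\sigma|\le\eta\mu_{xy}$, this measure is nonnegative. The centering of $\psi$ preserves the $x$-marginal, so $P^{(h)}\in\cN(P_0,C\eta)$. The joint law of $(x,y)$ on $\{\delta=1\}$ is $Q$. Thus, the law of the first-phase data does not depend on $h$, whereas
\[
\theta(P^{(h)})=\theta(P_*)+hM\Lambda v .
\]

Condition on the first-phase data and on the random numbers of the design. The $u_i$ of the respondents are then independent, with laws $\mu_i+h\psi_i\sigma$, where $\mu_i=\mu_{x_iy_i}$ and $\psi_i=\psi(x_i,y_i)$. The remaining sample space is finite. If $e_i$ is the realized history of unit $i$, the likelihood is the positive polynomial
\[
\prod_{i:\delta_i=1}\int g_{e_i}\,d(\mu_i+h\psi_i\sigma).
\]
Let $S_i$ be the derivative of the logarithm of its $i$th factor. The conditional scores of the successive invitations are martingale differences, and $S_i$ is the sum of those that concern unit $i$. The recipient of each invitation is determined by the past, so the $S_i$ are orthogonal.

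Generate the outcomes of each unit from its own sequence of independent uniform variables. Given these sequences and the values of $u$ for all other units, unit $i$ follows a schedule. Hence $E(S_i^2)\le\psi_i^2B/\{(1-\eta)m_R(\mu_i)\}$. Averaging over the conditioning variables, the Fisher information for $h$ is at most $nBv/(1-\eta)$.

The van Trees inequality [\citet{GL}] bounds the Bayes quadratic risk for $h$ below by the reciprocal of the sum of the average Fisher information and the information of the prior. The prior density $h_0^{-1}\cos^2\{\pi h/(2h_0)\}$ on $[-h_0,h_0]$ vanishes at the endpoints and has information $\pi^2/h_0^2$. This gives (\ref{VT}).
\end{proof}

\subsection{Oscillating perturbations}

From now on write $\tau=\sinh^2\xi$ with $\xi>0$, and let
\[
D(\tau)=\int\frac{u}{1+\tau u}\,d\sigma(u).
\]
Then $\int\rho(\tau,u)\,d\sigma=\tau D(\tau)$ and $\Lambda=D(0)$.

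\begin{lemma}\label{lem:sine}
Let $\gamma$ be a finite signed measure on $\mathbb R$ with $N(\gamma)=\int|\omega|\cosh(\pi\omega/2)\,d|\gamma|(\omega)<\infty$. There is a signed measure $\sigma$ on $[0,1]$ of total mass zero such that $\|\sigma\|\le\pi N(\gamma)$ and
\[
D(\tau)=\frac{\int\sin(\omega\xi)\,d\gamma(\omega)}{\sinh\xi\cosh^2\xi}.
\]
\end{lemma}

\begin{proof}
We use the Fourier transform $\int_{\mathbb R}\sech t\,\cos(\omega t)\,dt=\pi\sech(\pi\omega/2)$ and the identity
\[
\sech(\xi-t)-\sech(\xi+t)=\frac{2\sinh\xi\sinh t}{\tau+\cosh^2t}.
\]
Integrating the identity against $\sin(\omega t)$ over $t>0$ gives
\[
\frac{\sin(\omega\xi)}{\sinh\xi}
=\frac2\pi\cosh\frac{\pi\omega}{2}\int_0^\infty\frac{\sinh t\,\sin(\omega t)}{\tau+\cosh^2t}\,dt .
\]
Dividing by $\cosh^2\xi=1+\tau$ and using partial fractions, we obtain
\[
\frac{\sin(\omega\xi)}{\sinh\xi\cosh^2\xi}
=\frac2\pi\cosh\frac{\pi\omega}{2}\int_0^\infty
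\Bigl(\frac1{1+\tau}-\frac1{\cosh^2t+\tau}\Bigr)\frac{\sin(\omega t)}{\sinh t}\,dt .
\]
With $\Delta_u$ denoting a point mass, the right side is the function $D$ of
\[
\sigma_\omega=\frac2\pi\cosh\frac{\pi\omega}{2}\int_0^\infty
(\Delta_1-\Delta_{\sech^2t})\frac{\sin(\omega t)}{\sinh t}\,dt .
\]
This measure has mass zero. Since $\int_0^\infty(t/\sinh t)\,dt=\pi^2/4$, its norm is at most $\pi|\omega|\cosh(\pi\omega/2)$. Take $\sigma=\int\sigma_\omega\,d\gamma(\omega)$.
\end{proof}

For the rest of this supplement, redefine $L=(\log n-4\log\log n)/\pi$. Each measure constructed below satisfies
\begin{equation}\label{need}
\|\sigma\|\le CLe^{\pi L/2}=o(\sqrt n),
\qquad
M^{2-R}\Lambda^2/n\sim r_{Rn}.
\end{equation}
We may assume that $V_R(P_0)>0$. Letting $n\to\infty$ and then $\eta\to0$ in (\ref{VT}), we obtain (\ref{sharp}) if $B\to1$, and (\ref{order}) if $B$ is a constant depending only on $K$.

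\subsection{One invitation}

For an invitation of level $\tau$, the probability $\bar\rho=\int\rho(\tau,u)\,d\mu$ satisfies $\bar\rho\ge m_1(\mu)\tau/(1+\tau)$ and $1-\bar\rho\ge1/(1+\tau)$. Its information is therefore
\begin{equation}\label{one}
\frac{\tau^2D(\tau)^2}{\bar\rho(1-\bar\rho)}\le\frac{\tau(1+\tau)^2D(\tau)^2}{m_1(\mu)} .
\end{equation}
Take $\gamma=\Delta_L$ in Lemma~\ref{lem:sine}. The numerator on the right of (\ref{one}) is $\sin^2(L\xi)$, so $B=1$. Also $\Lambda=L$, and (\ref{need}) holds. This proves (\ref{sharp}) for $R=1$.

\subsection{Several invitations}

In this subsection the constants depend only on $K$. Consider a history $e$ with $k\ge1$ invitations at levels $\tau_1,\ldots,\tau_k$. Let $F$ be the set of refused invitations, let $j=|F|\le R$, and put $w_i=\tau_i/(1+\tau_i)$. Then
\[
g_e(u)=g_e(1)\,\frac{u^j}{\prod_{i=1}^k\{1-w_i(1-u)\}},
\qquad g_e(1)\le\prod_{i\in F}w_i ,
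\]
and so $\int g_e\,d\mu\ge g_e(1)m_R(\mu)$. For positive $a_i$, Feynman's formula states that $\prod_{i=1}^k a_i^{-1}=E(\sum_i\lambda_ia_i)^{-k}$, where $(\lambda_1,\ldots,\lambda_k)$ is uniform on the probability simplex. Writing $\bar w=\sum_i\lambda_iw_i$, we obtain
\begin{equation}\label{history}
\frac{(\int g_e\,d\sigma)^2}{\int g_e\,d\mu}
\le\frac{\prod_{i\in F}w_i}{m_R(\mu)}\,\{E|H_{jk}(\bar w)|\}^2,
\qquad
H_{jk}(w)=\int\frac{u^j\,d\sigma(u)}{\{1-w(1-u)\}^k}.
\end{equation}
Suppose that
\begin{equation}\label{Hbound}
|H_{jk}(w)|\le b\,w^{-j/2}\qquad(0<w<1).
\end{equation}
Since $\bar w^{-j/2}\le\prod_{i\in F}(\lambda_iw_i)^{-1/2}$ and $E\prod_{i\in F}\lambda_i^{-1/2}<\infty$, the bound (\ref{history}) is at most $Cb^2/m_R(\mu)$. When $j=k=2$, it is at most $b^2/m_R(\mu)$, because
\[
\{E(\bar w^{-1})\}^2\le E(\bar w^{-2})=1/(w_1w_2).
\]
A schedule has at most $2^K$ terminal histories, and the empty history contributes zero. It remains to construct measures satisfying (\ref{Hbound}).

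Polynomial division followed by differentiation gives
\[
\frac{d^{k-1}}{d\tau^{k-1}}\{\tau^{k-j}D(\tau)\}
=(-1)^{j-1}(k-1)!\int\frac{u^j\,d\sigma(u)}{(1+\tau u)^k},
\qquad 0\le j\le k,
\]
where for $j=0$ we use that $\sigma$ has mass zero. Let $\vartheta=\tau\,d/d\tau=\tfrac12\tanh\xi\;d/d\xi$ and $w=\tau/(1+\tau)=\tanh^2\xi$. Then
\begin{equation}\label{H}
|H_{jk}(w)|=\frac{w^{1-j}(1+\tau)^{k+1-j}}{(k-1)!}\,
\Bigl|\prod_{i=2}^k(\vartheta+i-j)\,D\Bigr| ,
\end{equation}
where an empty product is the identity operator.

Fix a smooth even probability density $\kappa$ on $\mathbb R$, supported in $[-1,1]$, whose characteristic function $\Phi$ is nonnegative. The self-convolution of a smooth even density supported in $[-1/2,1/2]$ will do. Then $0\le\Phi\le1$, $\Phi(0)=1$, and $\Phi$ and all its derivatives decrease rapidly. With $L_0=\log L$, we take $D=\Psi\Gamma$, where
\[
\Gamma(\xi)=\frac{\xi e^{-\xi^2/2}}{\sinh\xi\cosh^2\xi},
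\qquad
\Psi(\xi)=
\begin{cases}
L\,\Phi(L\xi),&R=1,\\[4pt]
2\displaystyle\int_{L_0}^L\Phi(\omega\xi)\,\frac{d\omega}{\omega},&R=2.
\end{cases}
\]

We first check that $D$ comes from a measure. Integration by parts gives $t\Phi(t)=-\int\sin(st)\kappa'(s)\,ds$. In both cases, therefore, $\xi\Psi(\xi)=\int\sin(\omega\xi)\,d\gamma_0(\omega)$ for a measure $\gamma_0$ on $[-L,L]$ with $\|\gamma_0\|\le C$. Let $\gamma$ be its convolution with the standard normal law. Convolution multiplies the sine transform by $e^{-\xi^2/2}$, and $N(\gamma)\le CLe^{\pi L/2}$. Lemma~\ref{lem:sine} now supplies $\sigma$. We have $\Lambda=L$ for $R=1$ and $\Lambda=2\log(L/L_0)\sim2\log\log n$ for $R=2$. Thus, (\ref{need}) holds.

Every derivative of $\Gamma$ is $O(e^{-\xi^2/4})$, and $\vartheta$ contains the factor $\tanh\xi\le\xi$. Hence, for $m\le K$,
\begin{equation}\label{Gamma}
(1+\tau)^{K+1}|\vartheta^m\Gamma|\le C\quad(m\ge0),
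\qquad
(1+\tau)^{K+1}|\vartheta^m\Gamma|\le C\xi\quad(m\ge1).
\end{equation}
The function $\tanh\xi/(2\xi)$ and its images under the powers of $\xi\,d/d\xi$ are bounded. Consequently,
\[
|\vartheta^m\Psi|\le C\max_{1\le i\le m}|(\xi\,d/d\xi)^i\Psi|\qquad(1\le m\le K).
\]

For $R=1$, the rapid decrease of $\Phi$ gives $|\vartheta^m\Psi|\le C/\xi\le Cw^{-1/2}$ for $0\le m\le K$. By (\ref{H}), (\ref{Gamma}) and the Leibniz rule, $|H_{jk}(w)|\le Cw^{1/2-j}$. This implies (\ref{Hbound}) with $b=C$ for $j=0,1$, and proves (\ref{order}) for $R=1$.

For $R=2$, differentiation under the integral gives
\begin{equation}\label{Psi}
|\vartheta^m\Psi|\le C\int_{L_0}^L\frac{d\omega}{\omega^2\xi}\le\frac{C}{L_0\xi}\qquad(0\le m\le K).
\end{equation}
As before, (\ref{Hbound}) holds for $j=0,1$, now with $b=C/L_0$. Moreover,
\[
\xi\Psi'(\xi)=2\{\Phi(L\xi)-\Phi(L_0\xi)\},
\]
so $|\vartheta^m\Psi|\le C$ for $1\le m\le K$. For such $m$, the only term of $\vartheta^m(\Psi\Gamma)$ in which $\Psi$ is not differentiated is $\Psi\vartheta^m\Gamma$. By (\ref{Gamma}) and (\ref{Psi}), this term is at most $C/\{L_0(1+\tau)^{K+1}\}$ in absolute value. Hence $(1+\tau)^{K+1}|\vartheta^mD|\le C$ for $1\le m\le K$. When $j=2$, the operator in (\ref{H}) contains the factor $\vartheta$, and (\ref{Hbound}) follows with $b=C$. This proves (\ref{order}) for $R=2$.

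Finally, for $j=k=2$,
\[
w|H_{22}(w)|=(1+\tau)|\vartheta D|
\le\frac{e^{-\xi^2/2}}{\cosh\xi}\,|\Phi(L\xi)-\Phi(L_0\xi)|+\frac{C}{L_0}
\le1+\frac{C}{L_0}.
\]
A schedule in $\cD(2,2)$ has at most one history with two refusals. Its other histories contribute at most $C/\{L_0^2m_2(\mu)\}$ in total. Hence we may take $B=1+C/L_0$, which proves (\ref{sharp}) for $R=2$. \qed

\section{Proofs for Section~\ref{sec4}}\label{suppC}

\begin{lemma}\label{lem:extrap}
Let $P\in\cP_0$, $0<b\le u_0/24$ and $s_j^*=b(2j-1)^2/(2J)^2$. Suppose that group $j$ is an independent and identically distributed sample of $n_j\ge c_1nj^{-3/2}$ respondents, and that its refusal probability $s_j$ satisfies $|s_j-s_j^*|\le b/(16J^3)$. Then
\[
E(\hat\theta_0-\theta_0)^2\le
C\Bigl\{\frac{J^2}{nb}+\Bigl(\frac{12b}{u_0}\Bigr)^{2J}+Je^{-cnb/J^8}\Bigr\},
\]
where $C$ and $c$ depend only on $c_1>0$.
\end{lemma}

\begin{proof}
Put $s(\tau)=E\{\rho(\tau,u)\mid\delta=1\}$ and $s_y(\tau)=E\{y\rho(\tau,u)\mid\delta=1\}$. For complex $|\tau|\le1/4$,
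\[
|s(\tau)-\bar u\tau|\le\bar u/12,\qquad |s_y(\tau)|\le\bar u/3 .
\]
By Rouch\'e's theorem, for $|\zeta|<\bar u/6$ the equation $s(\tau)=\zeta$ has exactly one root in $|\tau|<1/4$, counted with multiplicity. This root $s^{-1}(\zeta)$ is analytic in $\zeta$. It agrees with the real inverse for $\zeta\ge0$, since $s$ is strictly increasing on $[0,\infty)$ and $s(1/4)\ge\bar u/5$. By the Schwarz lemma,
\[
\varphi(\zeta)=s_y\{s^{-1}(\zeta)\}/\zeta
\]
is analytic and bounded by $2$ on $|\zeta|<\bar u/6$. Also, $\varphi(0)=E(yu\mid\delta=1)/\bar u=\theta_0$. Since $|s_y'|\le s'$ on $[0,\infty)$, the function $\zeta\varphi(\zeta)$ is $1$-Lipschitz on $[0,b]$.

Write $W_j(\hat s)=\prod_{k\ne j}\hat s_k/(\hat s_k-\hat s_j)$. The product formula for the cosine gives
\[
\prod_{k\ge1,\,k\ne j}\Bigl|1-\frac{(2j-1)^2}{(2k-1)^2}\Bigr|=\frac{\pi(2j-1)}4 .
\]
The factors with $k>J$ lie in $(0,1)$, so $|W_j(s^*)|\le4/\{\pi(2j-1)\}$.

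Let $G$ be the event that $|\hat s_j-s_j^*|\le b/(8J^3)$ for all $j$. Bernstein's inequality gives $\pr(G^c)\le2Je^{-cnb/J^8}$, and the squared error on $G^c$ is at most $4$. On $G$, the nodes have relative errors at most $1/(2J)$, and their differences have relative errors at most $1/(8J)$. Hence the $\hat s_j$ are distinct, lie in $(0,b]$, and satisfy $|W_j(\hat s)|\le2|W_j(s^*)|\le C/j$.

On $G$, Hermite's remainder formula gives
\[
\Bigl|\theta_0-\sum_jW_j(\hat s)\varphi(\hat s_j)\Bigr|
=\Bigl|\frac1{2\pi\mathrm i}\oint_{|\zeta|=u_0/8}\frac{\varphi(\zeta)}{\zeta}
\prod_j\frac{-\hat s_j}{\zeta-\hat s_j}\,d\zeta\Bigr|
\le2\Bigl(\frac{12b}{u_0}\Bigr)^J .
\]
Let $\hat s_{yj}$ be the average in group $j$ of $y$ times the refusal indicator. It has mean $s_j\varphi(s_j)$ and variance at most $s_j/n_j$. On $G$, the Lipschitz property yields
\[
|\bar y_j-\varphi(\hat s_j)|\le\frac{2}{s_j^*}\{|\hat s_{yj}-s_j\varphi(s_j)|+|\hat s_j-s_j|\}.
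\]
The right side has $L^2$ norm at most $C(n_js_j^*)^{-1/2}\le CJj^{-1/4}(nb)^{-1/2}$. Multiply by the bound $C/j$ on the weights and apply Minkowski's inequality. Since $\sum_jj^{-5/4}<\infty$ and truncation cannot increase the error, the lemma follows.
\end{proof}

We shall use
\[
E(\hat\theta_{\mathrm{ext}}-\theta)^2\le2/n+2E(\hat\theta_0-\theta_0)^2 .
\]
Except with exponentially small probability, there are at least $n/\{2(1+M)\}$ respondents. We condition on the response indicators and assume that this holds.

\begin{proof}[Proof of Theorem~\ref{thm:J}]
Put $t=n^{-1/(2J+1)}$. For the stated levels, take $b=\bar ut$. Then $|s_j-s_j^*|\le\bar ut^2=bt$, so Lemma~\ref{lem:extrap} applies for large $n$. It gives risk at most $C\{(nt)^{-1}+t^{2J}\}=O(n^{-2J/(2J+1)})$.

For the lower bound, take any list $\tau_1,\ldots,\tau_J$ and set
\[
D(\tau)=t^{-1/2}\,\frac{\prod_{j:\tau_j>t}(1-\tau/\tau_j)}{\prod_{i=1}^{J+2}(1+\tau/i)} .
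\]
By partial fractions, $D(\tau)=\int u(1+\tau u)^{-1}d\sigma$ for a measure $\sigma$ on $\{1,1/2,\ldots,1/(J+2)\}$. Its total mass is $\lim_{\tau\to\infty}\tau D(\tau)=0$, and $\|\sigma\|\le Ct^{-J-1/2}=C\sqrt n$, uniformly in the list. At listed levels above $t$ we have $D=0$. At the others, $|D(\tau)|\le\tau^{-1/2}(1+\tau)^{-1}$. Thus, (\ref{one}) gives $B=1$, while $\Lambda=t^{-1/2}$.

Apply Lemma~\ref{lem:VT} with $R=1$ at the law under which $u=1$ and $y=\pm1$ with equal probabilities, independently of $x$. For a small fixed $\eta$, the neighborhood lies in $\cP_0$ and $v$ is bounded away from zero. The risk is therefore at least $c/(nt)=cn^{-2J/(2J+1)}$. If the list does not depend on $n$, use instead a fixed $t<\min_j\tau_j$. Then $B=0$, and the bound (\ref{VT}) is a positive constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Let $J=\lceil\log n\rceil$, $b=u_0/24$ and $N=\lceil\sqrt n\rceil$. Spread a random half of the respondents evenly over the settings $1/N,2/N,\ldots,1$. By Hoeffding's inequality, all their observed refusal rates are within $n^{-1/8}$ of the true rates, except with probability at most $2N\exp(-cn^{1/4})$. For each $j$, select the setting whose observed rate is closest to $s_j^*$.

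Since $0\le s'\le1$, the function $d\mapsto s\{\tau(d)\}$ is $C_0$-Lipschitz. It tends to zero at zero and is at least $\bar u/5>b$ at $d=1$. Outside the exceptional event, the selected settings therefore satisfy
\[
|s_j-s_j^*|\le C_0/N+2n^{-1/8}\le b/(16J^3)
\]
for large $n$. Apply (\ref{extrap}) to the other half of the respondents. Conditionally on the first half, Lemma~\ref{lem:extrap} gives risk at most $C(J^2/n+4^{-J}+Je^{-cn/J^8})=O\{(\log n)^2/n\}$.

For any fixed function $\tau(\cdot)$, a procedure with one invitation per respondent is a design in $\cD(1,1)$. The lower bound follows from Theorem~\ref{thm:lower}, applied at the law used in the preceding proof.
\end{proof}

\end{document}
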